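# Eventual Feasibility versus Linear Convergence for Nondifferentiable Minimax Problems with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential penalty method of Strodiot and Nguyen (Ref. 1) needs no interior starting point, yet its iterates are feasible from some index on. We determine the cost of this property when it is required of all points at which the data are evaluated. The problems are convex–concave, with bounded convex feasible sets satisfying the Slater condition. The methods are deterministic and use only values and subgradients, and only evaluations are counted. We prove that, if one player has at least three variables, then for every method there is a problem on which the best duality gap after $N$ evaluations, $b_N$ of them infeasible, is at least $\exp[-C(1+b_N+\sqrt N)]$ for all $N$. Hence no eventually feasible method converges linearly on all problems, although cutting-plane methods do. We give an eventually feasible method with the matching rate $\exp(-\alpha\sqrt N)$, and another that converges linearly when the constraints have Hölder continuous gradients. For methods that are never infeasible, we determine the high-accuracy complexity up to a factor logarithmic in the dimension.

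**Key Words.** Saddle points, minimax problems, eventual feasibility, rate of convergence, oracle complexity, cutting planes.

## 1. Introduction

Constrained saddle-point problems arise in zero-sum games, in robust design, and in convex duality. Sometimes an evaluation of the data is an experiment that is harmful outside the feasible region. One then wants a method that converges quickly and soon stops violating the constraints.

Let $f$ be a convex–concave function, and let $C_0\subset\mathbb R^n$ and $D_0\subset\mathbb R^m$ be defined by convex inequalities. We look for $(\bar x,\bar y)\in C_0\times D_0$ with
$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\qquad\text{for all }(x,y)\in C_0\times D_0 .$$

The classical methods form two families (Ref. 2). Interior methods stay feasible but need an interior starting point. Exterior methods start anywhere but do not stay feasible. Murphy (Ref. 3) showed that an exponential penalty combines the two merits for differentiable programs. Strodiot and Nguyen (Ref. 1) extended this to nondifferentiable minimax problems: under the Slater condition and for suitable parameters, the saddle points of the penalized problems are feasible from some index on.

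Their theorem concerns exact solutions of the subproblems. It does not cover the points visited while a subproblem is being solved, nor their number. We ask the corresponding question for a complete algorithm. Call a method *eventually feasible* if it evaluates the data at only finitely many infeasible points. Cutting-plane methods, which use infeasible points freely, converge linearly without any differentiability (Refs. 4–6). Can an eventually feasible method do the same?

The closest earlier work is on safe optimization, where every evaluation must be feasible. Refs. 7 and 8 give methods for smooth constraints and noisy evaluations, with complexity polynomial in the inverse accuracy. The authors of Ref. 7 remark that they know of no lower bound for safe convex optimization with unknown constraints. For a nondifferentiable constraint, Hutchinson and Alizadeh (Ref. 9) obtain $O(\sqrt N)$ regret over $N$ rounds, with all points feasible after the first $O(\log N)$. Ref. 10 studies rates and feasibility trade-offs for a particular class of primal methods for variational inequalities. These works do not decide whether linear convergence is compatible with eventual feasibility.

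We show that the answer depends on the smoothness of the constraints. All results assume bounded feasible sets and the Slater condition, and they count evaluations of values and subgradients.

(i) For general convex constraints and $n\ge3$, the best rate that a deterministic eventually feasible method can guarantee is $\exp(-\alpha\sqrt N)$. A deterministic method that converges linearly on all problems is infeasible, on some problem, at a positive fraction of its evaluations.

(ii) If each constraint has a Hölder continuous gradient, eventual feasibility and linear convergence can be had together, even for nondifferentiable $f$.

(iii) Let $\kappa\ge100$ be the condition number defined in Section 2, and let $n\ge\max(3,m)$. For deterministic methods that are never infeasible, the number of evaluations needed for a sufficiently small accuracy $\epsilon$ is of order $\kappa n\log^2(1/\epsilon)$, up to a factor $\log n$. Without the feasibility requirement, $O(n\log(1/\epsilon))$ evaluations suffice.

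Several tools are borrowed. The center-of-gravity method and the technique of building a problem against a given method are described in Ref. 4. Certificates for saddle points come from Ref. 5, and cuts found along a ray from an interior point go back to Veinott (Ref. 11). Certifying a step by a Lipschitz or Taylor bound is standard in safe optimization (Refs. 7, 8, 12). The proof of (iii) uses a chain of affine functions with decreasing offsets, as in Ref. 13.

Section 2 formulates the problem, and Section 3 presents two eventually feasible methods. Section 4 contains the main lower bound. Section 5 treats randomization and the dimension. The proofs are collected in Section 6. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\log$ is the natural logarithm.

## 2. Problem Formulation and Assumptions

Let $f$ be a real function on $\mathbb R^n\times\mathbb R^m$. Let $g_1,\dots,g_p$ be real functions on $\mathbb R^n$, and let $h_1,\dots,h_q$ be real functions on $\mathbb R^m$. Put $\nu=n+m$, $z=(x,y)$, and
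$$G(z)=\max_{i,j}\{g_i(x),h_j(y)\},\qquad Z=\{z\mid G(z)\le0\}=C_0\times D_0 .$$

**Problem (P).** Compute a saddle point of $f$ on $Z$.

We always assume the following:

(A1) $f$ is convex in $x$ and concave in $y$;

(A2) all $g_i$ and $h_j$ are convex;

(A3) $Z$ is bounded, and $G(z)<0$ for some $z$.

The error of a point of $Z$ is measured by
$$\operatorname{gap}(x,y)=\max_{y'\in D_0}f(x,y')-\min_{x'\in C_0}f(x',y).$$

An *evaluation* at $z$ returns the values of all the functions and one subgradient of each $g_i$ and $h_j$. It also returns a vector $f'(z)$, made of a subgradient of $f(\cdot,y)$ at $x$ and a subgradient of $-f(x,\cdot)$ at $y$. The choice of subgradients is part of the problem. The number $L=\sup_Z\|f'\|$ is finite (Ref. 1, Lemma 3.1).

**Definition 2.1.** A *method* is a deterministic rule that chooses *trial points* $z_1,z_2,\dots$, each as a function of the evaluations at the preceding ones. We write
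$$E_N=\min\{\operatorname{gap}(z_l)\mid l\le N,\ z_l\in Z\},\qquad b_N=\#\{l\le N\mid z_l\notin Z\},$$
with $\min\emptyset=+\infty$. On a given problem, the method is *eventually feasible* if $b_N$ is bounded. It *converges linearly* if $E_N\le\exp(-\alpha N)$ for some $\alpha>0$ and all large $N$.

Computation between evaluations is free. A method that reports a separate feasible approximation after each evaluation can evaluate that point too, which at most doubles $N$.

For quantitative statements we use a normalized class. For fixed $n,m$, a problem belongs to $\mathcal P(\kappa)$ if $L\le1$ and
$$G(0)=-1,\qquad Z\subset\mathbb B,\qquad G\text{ is }\kappa\text{-Lipschitz on }Z. \tag{1}$$
Thus $\kappa\ge1$ is the Lipschitz constant of the constraints, times the radius of $Z$, divided by the Slater margin. A segment can leave $Z$ only at a zero of $G$. Hence (1) implies
$$w\in Z,\quad \|w'-w\|\le -G(w)/\kappa\quad\Longrightarrow\quad w'\in Z. \tag{2}$$

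For a trial point $w$, let $G_w$ be the maximum of the linearizations at $w$ of all the $g_i$ and $h_j$. This function is known and convex, and it satisfies $G_w\le G$ and $G_w(w)=G(w)$.

## 3. Eventually Feasible Methods and Convergence Theorems

The two methods of this section need no interior point and no constant of the problem. They are designed to establish rates, and we do not try to make their arithmetic cheap.

**Initial phase.** Evaluate along a fixed dense sequence of $\mathbb R^\nu$. Stop when a point with $G<0$ has been found and the inequalities $G_w\le0$ obtained so far define a bounded set.

**Lemma 3.1.** The initial phase is finite.

This bounded set contains $Z$. After translating and scaling the variables and scaling the constraints, we may therefore assume (1), with an unknown $\kappa$.

**Cycle with tolerance $\tau\le1/2$.** Start from $P=\mathbb B$ and make $\lceil14\nu\log(1/\tau)\rceil$ cuts. Let $z_P$ be the centroid of the current body $P$. For the $k$th cut, a *probe*, described below, returns a point
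$$z^k\in z_P+(\nu+1)^{-2}(P-P) \tag{3}$$
and a vector $a^k$ of one of two kinds.

* *Constraint cut:* $G_w(z^k)>-\tau$ for a trial point $w$, and $a^k$ is the gradient of a linearization that attains $G_w(z^k)$.
* *Objective cut:* $z^k$ is a feasible trial point, and $a^k=f'(z^k)$. If $a^k=0$, then $z^k$ is a saddle point and the method repeats it forever.

The body $P$ is then intersected with $\{z\mid\langle a^k,z-z^k\rangle\le0\}$.

At the end, let $Y$ be the part of $\mathbb B$ that satisfies the constraint cuts. Choose a probability vector $\pi$ on the objective cuts that minimizes
$$\max_{z\in Y}\sum_k\pi_k\langle a^k,z^k-z\rangle,$$
and evaluate $\hat z=\sum_k\pi_kz^k\in Z$. This step is skipped if there was no objective cut.

**Lemma 3.2.** A point satisfying (3) is interior to $P$. If $\tau\le1/(2\kappa)$, a completed cycle produces a point $\hat z$ with $\operatorname{gap}(\hat z)\le5L\tau$.

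If the probe is a single evaluation at $z_P$, this gives the classical bound of $O(\nu\log(\kappa/\epsilon))$ evaluations on $\mathcal P(\kappa)$, many of which may be infeasible. Our probes are more cautious. They depend on a parameter $H\ge2$.

**Probe A.** Put $s_i=(1-1/H)^i$. For $i=0,1,\dots$, evaluate $w_i=(1-s_i)z_P$. If $G_{w_i}(z_P)>-\tau$, return a constraint cut at $z_P$. Otherwise, if $s_i\le\tau/H$, evaluate $z_P$ and return an objective cut there. Otherwise pass to the next $i$.

**Method A.** After the initial phase, set $H=2$. Run cycles $I=0,1,\dots$ with $\tau=\exp(-2^I)$ and Probe A. Whenever a trial point is infeasible, double $H$ and restart from $I=0$.

**Theorem 3.1.** On every problem satisfying (A1)–(A3), Method A is eventually feasible. Moreover, $E_N\le\exp(-\alpha\sqrt N)$ for all large $N$, where $\alpha>0$ depends on the problem.

On $\mathcal P(\kappa)$, $\kappa\ge2$, omit the initial phase and take $H=\kappa$. Then all trial points are feasible, and an accuracy $\epsilon\in(0,1]$ is reached after $O(\kappa\nu\log^2(\kappa/\epsilon))$ evaluations.

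The second probe reuses earlier trial points, and it moves the cut slightly in order to be close to one of them. Put
$$\mu_i=\exp[-H(1+1/H)^i].$$
In cycle $I$, define for $1\le i\le I$
$$\delta_i=\frac1{2(\nu+1)^2(I-i+1)^2},\qquad A_0=\{z_P\},\qquad A_i=A_{i-1}+\delta_i(P-P).$$
The sets $A_i$ increase, and all their points satisfy (3). A *pair of level $i$* consists of a trial point $w$ of the current cycle and a point $z\in A_i$ with $\|z-w\|\le\mu_i$.

**Probe B.** Evaluate the points $w_l$ of Probe A, with the same test for a constraint cut, until $s_l\le\mu_0$. Then $(w_l,z_P)$ is a pair of level 0. Given a pair $(w,z)$ of level $i$, use the first rule that applies.

1. If $G_w(z)>-\tau$, return a constraint cut at $z$.
2. If $i=I$, evaluate $z$ and return an objective cut there.
3. If a pair of level $i+1$ exists, continue with it.
4. Evaluate $w'=(1-\mu_{i+1}/2)z$, and continue with the pair $(w',z)$ of level $i+1$.

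**Method B.** Proceed as in Method A, with $\tau=\mu_I$ and Probe B.

**Theorem 3.2.** Suppose, in addition to (A1)–(A3), that all $g_i$ and $h_j$ are differentiable, with gradients that are Hölder continuous on bounded sets. Then Method B is eventually feasible and converges linearly.

**Comment.** Neither $f$ nor $G$ has to be differentiable, and the Hölder exponent need not be known. The rate constant given by the proof depends on the problem and deteriorates rapidly with the dimension.

## 4. Main Result

The next theorem shows that the square root in Theorem 3.1 cannot be avoided.

**Theorem 4.1.** Let $n\ge3$, $m\ge1$, and $\kappa\ge100$. For every method there is a problem in $\mathcal P(\kappa)$, with $f$ affine and $p=q=1$, on which
$$E_N\ge\exp\left(-24-14\,b_N-200\sqrt{N/\kappa}\right)\qquad\text{for all }N\ge1. \tag{4}$$

**Comment.** The feasible set has an almost flat floor, bounded by a curved wall. Each new digit of the solution can be read only very near the floor. Because the wall is curved, the place where it can be read lies outside the convex hull of the places already explored at that height, so an unseen obstacle may be there. A cautious method can reduce its height only by a factor $1-O(1/\kappa)$ per evaluation, and any bolder step can be made infeasible. On average, the $j$th digit thus costs about $\kappa j$ evaluations or one infeasible point.

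**Corollary 4.1.** On the problem of Theorem 4.1, the following statements hold.

(i) If the method is eventually feasible, then $E_N\ge\exp(-C\sqrt N)$ for some $C$ and all $N\ge1$.

(ii) If the method converges linearly, then $\liminf b_N/N>0$.

(iii) If $E_N\le\epsilon\le\exp(-96)$ and $b_N\le\frac1{56}\log(1/\epsilon)$, then $N\ge\kappa\log^2(1/\epsilon)/400^2$.

**Remark 4.1.** The corollary applies to every deterministic implementation of the exponential penalty method that uses only values and subgradients, whatever its parameters and inner solver. It does not contradict Ref. 1, Theorem 4.1, which concerns only the exact solutions of the penalized problems.

## 5. Randomization and Dependence on the Dimension

In safe optimization it is usual to allow randomization and a small probability of failure. This does not remove the squared logarithm. A *randomized method* is a method that depends measurably on a random seed and on the evaluations.

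**Theorem 5.1.** Let $n\ge3$ and $\kappa\ge100$. Suppose that, on each problem of $\mathcal P(\kappa)$, a randomized method has probability at least $3/4$ of using only feasible trial points. Then for each $\epsilon\le\exp(-48)$ there is a problem in $\mathcal P(\kappa)$ on which the expected number of evaluations until $E_N\le\epsilon$ is at least $\kappa\log^2(1/\epsilon)/C$. Here $C$ is an absolute constant.

**Theorem 5.2.** Let $n\ge3$ and $\kappa\ge100$. Suppose that a deterministic method uses only feasible trial points on every problem of $\mathcal P(\kappa)$. Then, on some problem of this class,
$$E_N\ge\exp\left(-C\log n-C\sqrt{\frac{N\log n}{\kappa n}}\right)\qquad\text{for all }N\ge1,$$
where $C$ is an absolute constant.

**Remark 5.1.** For $m\le n$ and $\epsilon\le\min(1/\kappa,n^{-2C})$, Theorems 3.1 and 5.2 place the complexity of such methods between constant multiples of
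$$\frac{\kappa n\log^2(1/\epsilon)}{\log n}\qquad\text{and}\qquad\kappa n\log^2(1/\epsilon).$$

## 6. Proofs of Theorems, Corollary, and Lemmas

We use three classical facts about a convex body $P\subset\mathbb R^\nu$.

(F1) Every halfspace with $z_P$ on its boundary contains at least the fraction $\exp(-1)$ of the volume of $P$ (Ref. 14).

(F2) One has $z_P-P\subset\nu(P-z_P)$ (Ref. 15).

(F3) If $P=-P$ lies in the slab $|\langle a,\cdot\rangle|\le b$ and $0<s\le1$, then the slab $|\langle a,\cdot\rangle|\le sb$ contains at least the fraction $s$ of the volume of $P$. Indeed, by the Brunn–Minkowski theorem (Ref. 15), parallel sections of $P$ do not grow in volume as one moves away from the origin.

**Proof of Lemma 3.1.** The set $\{G<0\}$ is open and nonempty, so the sequence meets it. Let $\Sigma$ be a sphere that encloses $Z$ and does not meet it. Subgradients are locally bounded, so for $z\in\Sigma$ we have $G_w(z)\to G(z)>0$ as $w\to z$. Hence the open sets $\{G_w>0\}$, with $w$ in the sequence, cover $\Sigma$, and finitely many of them suffice. The corresponding inequalities $G_w\le0$ define a convex set that contains $Z$ and misses $\Sigma$. This set is bounded. □

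**Proof of Lemma 3.2.** Put $s=1/(\nu+1)$. By (F2), $P-P\subset(\nu+1)(P-z_P)$. So (3) gives $z^k\in z_P+s(P-z_P)$, which lies in the interior of $P$.

Let $Z_\tau=\{G\le-\tau\}$. The linearization used in a constraint cut is at most $-\tau$ on $Z_\tau$ and exceeds $-\tau$ at $z^k$. Since $0\in Z_\tau$, its gradient is nonzero. Moreover $Z_\tau\subset Y$.

Let $z^+$ maximize $\langle a^k,\cdot\rangle$ on $P$. For every $z\in P$ with $\langle a^k,z-z_P\rangle>0$, the cut removes $sz^++(1-s)z$. By (F1), it removes at least the fraction $(1-s)^\nu\exp(-1)\ge\exp(-2)$ of the volume. Since $1-\exp(-2)<\exp(-1/7)$, the final body $P^*$ satisfies
$$\operatorname{vol}P^*<\operatorname{vol}(\tau^2\mathbb B). \tag{5}$$
By (1) and (2), $\tau\mathbb B\subset Z_\tau\subset Y$. Thus (5) shows that there is an objective cut.

Let $\psi(z)$ be the minimum of $\langle a^k,z^k-z\rangle$ over the objective cuts. Then $\psi$ is concave, $\psi\ge-2L$ on $\mathbb B$, and $P^*=\{z\in Y\mid\psi(z)\ge0\}$. If $\psi(z^*)\ge4L\tau$ for some $z^*\in Y$, then $P^*$ contains $(1-\tau)z^*+\tau^2\mathbb B$, contrary to (5). By the minimax theorem, therefore,
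$$\sum_k\pi_k\langle a^k,z^k-z\rangle\le4L\tau\qquad\text{for all }z\in Y.$$
If $z=(x,y)\in Z$, then $(1-\tau)z\in Z_\tau\subset Y$. Together with (A1), this gives
$$f(\hat x,y)-f(x,\hat y)\le\sum_k\pi_k[f(x^k,y)-f(x,y^k)]\le\sum_k\pi_k\langle a^k,z^k-z\rangle\le5L\tau .\qquad\square$$

**Proof of Theorem 3.1.** Suppose that $H\ge\kappa$. If no cut is returned at $w_i$, then $G_{w_i}(z_P)\le-\tau$. Also $G_{w_i}(0)\le-1$. By convexity,
$$G(w_i)=G_{w_i}(w_i)\le-s_i-(1-s_i)\tau\le-\max(s_i,\tau).$$
The next trial point is either $w_{i+1}$, at distance at most $s_i/H$, or $z_P$, at distance at most $\tau/H$. It is feasible by (2). Since $w_0=0$, all trial points of the probe are feasible.

Hence $H$ is doubled only while $H<\kappa$. With Lemma 3.1, this proves eventual feasibility.

A probe uses at most $H\log(H/\tau)+3$ evaluations. After the last restart, cycles $0,\dots,I$ therefore use
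$$O\big(\nu H\,2^I(2^I+\log H)\big)$$
evaluations. For large $I$, Lemma 3.2 shows that they give a gap of at most $5L\exp(-2^I)$. This proves the first assertion. For the second, take $H=\kappa$ and the first $I$ with $2^I\ge\log(5\kappa/\epsilon)$. □

**Proof of Theorem 3.2.** We first prove feasibility and then count evaluations.

**Claim 6.1.** If $H$ is large enough, all trial points of Probe B are feasible.

**Proof.** There are $\beta>0$ and $\eta\in(0,1]$ such that
$$G(z)\le G_w(z)+\beta\|z-w\|^{1+\eta}\qquad\text{for all }w,z\in\mathbb B.$$
Let $H\ge\max(\kappa,2/\eta)$ and $2\beta\exp(-\eta H/2)\le1$. Since $\mu_{i+1}=\mu_i^{1+1/H}$ and $\mu_i\le\exp(-H)$, we have $\beta\mu_i^{1+\eta}\le\mu_{i+1}/2$.

The points $w_l$ are feasible as before. If Rule 1 does not apply to a pair of level $i$, then
$$G(z)\le-\tau+\mu_{i+1}/2 .$$
For $i=I$ the right-hand side is negative, so Rule 2 evaluates a feasible point. For Rule 4, convexity gives
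$$G(w')\le(1-\mu_{i+1}/2)G(z)-\mu_{i+1}/2\le0 .\qquad\square$$

**Claim 6.2.** For any $H\ge2$ and $1\le i\le I$, the number of times that Rule 4 creates a pair of level $i$ in cycle $I$ is at most
$$2(4/\delta_i)^\nu\,[1+\nu\log_2(3/\mu_i)].$$

**Proof.** Let $w'_1,w'_2,\dots$ be the points so evaluated, and let $P_1\supset P_2\supset\cdots$ be the bodies at those times. The bodies
$$V_l=P_l-P_l+\mu_i\mathbb B$$
are symmetric and decreasing, and $\mu_i\mathbb B\subset V_l\subset3\mathbb B$. The point $w'_l$ is within $\mu_i/2$ of the set $A_{i-1}\subset P_l$ of its own probe. For $k<l$ we obtain
$$w'_l-w'_k\in V_k,\qquad w'_k-w'_l\notin\delta_iV_l. \tag{6}$$
The first relation holds because both points are within $\mu_i/2$ of $P_k$. If the second failed, $w'_k$ would be within $(1/2+\delta_i)\mu_i\le\mu_i$ of $A_{i-1}+\delta_i(P_l-P_l)=A_i$. Rule 3 would then have been used instead of Rule 4.

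Group the indices according to the integer part of $\log_2[\operatorname{vol}V_l/\operatorname{vol}(\mu_i\mathbb B)]$. There are at most $1+\nu\log_2(3/\mu_i)$ groups. Consider a group with first index $k$ and last index $k'$. By (6), the sets $w'_l+(\delta_i/2)V_{k'}$, $k\le l\le k'$, are disjoint and lie in $w'_k+2V_k$. Since $\operatorname{vol}V_k\le2\operatorname{vol}V_{k'}$, the group has at most $2(4/\delta_i)^\nu$ members. □

By Lemma 3.1 and Claim 6.1, the method is eventually feasible and $H$ is eventually constant. Apart from Rule 4, a probe uses at most $H^2+3$ evaluations. We have
$$\log(1/\mu_i)=(1+1/H)^{i-I}\log(1/\mu_I),$$
and the series $\sum_{k\ge0}(k+1)^{2\nu}(1+1/H)^{-k}$ converges. Summing Claim 6.2 over $i$, we see that cycle $I$ uses $O(\log(1/\mu_I))$ evaluations, with a constant depending only on $\nu$ and $H$.

The numbers $\log(1/\mu_I)$ form a geometric progression, so a bound of the same form holds for cycles $0,\dots,I$ together. For large $I$, these cycles give a gap of at most $5L\mu_I$. Linear convergence follows. □

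**Test problems for Theorems 4.1, 5.1, and 5.2.** Put
$$d=n-2,\qquad K=\kappa/50\ge2,\qquad\theta=1-1/K.$$
Then $\theta\ge1/2$ and $\theta^K\ge1/4$. Write $x=(\xi,\zeta,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and set
$$\hat\zeta=\max(\zeta,\|\xi\|^2),\qquad u=(\xi,\hat\zeta).$$
The point $u$ belongs to $\Pi=\{(\xi,\zeta)\mid\zeta\ge\|\xi\|^2\}$.

An affine function $\ell$ on $\mathbb R^{d+1}$ is *admissible* if $\|\nabla\ell\|\le1$ and $\ell(0)\le1/2$. A *list* is a finite or infinite sequence of admissible functions that begins with the zero function. A list defines
$$T(x)=\max\Big\{\theta t,\ \sup_\ell\ell(u)\Big\}\ge0$$
and the problem
$$f=t,\qquad g(x)=\max\{\|x\|-2,\ \hat\zeta-\zeta+T(x)-t\},\qquad h(y)=\|y\|-1. \tag{7}$$

**Claim 6.3.** A normalization independent of the list puts (7) in $\mathcal P(\kappa)$. Feasible points satisfy $t\ge T(x)$. If all functions of the list are nonpositive at a point $(c,\|c\|^2)$ with $\|c\|\le1$, then every feasible point has normalized gap at least $T(x)/4$.

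**Proof.** The function $g$ is the supremum of the terms
$$\|x\|-2,\qquad\hat\zeta-\zeta-t/K,\qquad\hat\zeta-\zeta+\ell(u)-t\quad(\ell\text{ in the list}). \tag{8}$$
A term of the last kind equals $\langle a,\xi\rangle+(1+b)\hat\zeta-\zeta-t+\ell(0)$, with $\|a\|\le1$ and $|b|\le1$. So all terms are convex, and $g$ is finite. On $\|x\|\le2$, the function $\hat\zeta$ is 4-Lipschitz, and hence $g$ is 11-Lipschitz.

At $z^0=((0,0,1),0)$ we have $G=-1/K$, and $Z\subset z^0+4\mathbb B$. Substitute $z=z^0+4z'$, multiply the constraints by $K$, and divide $f$ by 4. Since $44K\le\kappa$, the result is in $\mathcal P(\kappa)$.

The second assertion follows from $\hat\zeta\ge\zeta$. Under the last hypothesis, $(c,\|c\|^2,0)\in C_0$, so the normalized gap is $t/4$. □

We work in the coordinates of (7). An evaluation of $g$ returns the least-norm subgradient of the first term in (8) that attains the supremum. If no term does, it returns any subgradient of $g$.

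Call $\ell$ *hidden* at $x$ if $\ell(u)\le T(x)$. Appending functions that are hidden at $x$ changes neither $T(x)$ nor the evaluation at $x$. We may therefore build the list while the method runs, provided that each new function is hidden at all points already evaluated. The run so obtained is the run of the method on the final problem.

For $c\in\mathbb R^d$, let $\rho_c\ge0$ be defined on $\Pi$ by
$$\rho_c^2=\zeta-2\langle c,\xi\rangle+\|c\|^2 .$$
The function $\rho_c^2$ is affine, and $\rho_c$ is the distance from $(\xi,\sqrt{\zeta-\|\xi\|^2})$ to $(c,0)$. Hence
$$\|\xi-c\|\le\rho_c,\qquad|\rho_c-\rho_{c'}|\le\|c-c'\|\le\rho_c+\rho_{c'}. \tag{9}$$
We call $U(c,r)=\{u\in\Pi\mid\rho_c(u)<r\}$ a *cap*. A trial point is said to lie in a cap if its $u$ does.

Each construction below has stages $j=0,1,\dots$ and caps $U_0\supset U_1\supset\cdots$. Let $N_j$ be the index of the trial point that ends stage $j$. Let $M_j$ be the number of the first $N_j$ trial points that lie in $U_j$. If at most half of these lie in $U_{j+1}$, then
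$$M_{j+1}\le M_j/2+N_{j+1}-N_j.$$
When this holds at every stage, summation and $M_0\le N_0$ give
$$M_0+\dots+M_j\le2N_j. \tag{10}$$

**Proof of Theorem 4.1.** Fix a unit vector $e\in\mathbb R^d$, and put
$$r_j=400^{-j}/21,\qquad\omega_j=5^{-j}/12,\qquad\Delta_j=4\omega_jr_j^2=5^{-j}r_j^2/3 .$$
Stage $j$ has a center $c_j$, with $c_0=0$, and the cap $U_j=U(c_j,21r_j)$. The next center will be one of the six *children*
$$c_j\pm sr_je,\qquad s\in\{1/2,\ 5/8,\ 3/4\}.$$
Thus $\|c_j\|<r_0$. Since $21r_{j+1}<r_j/16$, (9) shows that the six possible caps $U_{j+1}$ are disjoint and contained in $U_j$. Define
$$\ell_j=\omega_j(\rho_{c_j}^2-r_j^2),\qquad\sigma_j=\tfrac12\omega_j\max(\rho_{c_j},2r_j)^2,\qquad\chi_j^\pm=(41r_j/4)^2-\rho_{c_j\pm10r_je}^2 .$$
The functions $\ell_j$ are admissible. Call $x$ *$j$-deep* if $\rho_{c_j}(u)\le2r_j$ and $t\le\Delta_j$.

**Claim 6.4.** The following statements hold for any choice of children.

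(i) On $\Pi$, one has $\ell_{j+1}\le\sigma_j$ and $\sigma_{j+1}\le\sigma_j$.

(ii) If $\ell_j$ is in the list and $x$ is not $j$-deep, then $T(x)\ge\sigma_j(u)\ge\Delta_j/2$.

(iii) Each of the caps $\{\chi_j^\pm>0\}$ lies in $U_j$ and misses three of the six possible caps $U_{j+1}$.

(iv) At a $j$-deep point, $\max(\chi_j^+,\chi_j^-)\ge r_j^2$.

**Proof.** (i) By (9),
$$\max(\rho_{c_{j+1}},2r_{j+1})\le\rho_{c_j}+r_j\le\tfrac32\max(\rho_{c_j},2r_j),$$
and $\frac94\omega_{j+1}\le\frac12\omega_j$.

(ii) If $\rho_{c_j}>2r_j$, then $\ell_j\ge\frac34\omega_j\rho_{c_j}^2\ge\sigma_j$. Otherwise $t>\Delta_j$, and $\theta t\ge\Delta_j/2=\sigma_j$.

(iii) Use (9). The inclusion follows from $10+41/4<21$. The three children on the opposite side are at distance at least $21r_j/2$ from the center of the cap, and $41/4+1/16<21/2$.

(iv) Expanding gives
$$\chi_j^\pm=\tfrac{81}{16}r_j^2\pm20r_j\langle e,\xi-c_j\rangle-\rho_{c_j}^2 .$$
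Choose the sign that makes the middle term nonnegative. □

An *obstacle* for stage $j$ is a function $\lambda(r^2-\rho_c^2)$, with $0<\lambda\le1/3$, $0<r\le1$, and $\|c\|\le1$, whose cap $U(c,r)$ misses at least three of the six possible caps $U_{j+1}$. Obstacles are admissible. For $0<\lambda\le1/3$, Claim 6.4(iii) shows that $\lambda\chi_j^\pm$ is an obstacle for stage $j$. It is also an obstacle for each stage $i<j$, because its cap lies in $U_{i+1}$.

We now build the list, starting from $(0,\ell_0)$. When the method proposes a point $x$ during stage $j$, we apply two tests in order.

(a) If some obstacle $\ell$ for stage $j$ is hidden at all earlier trial points and satisfies $\ell(u)>t$, append it and end the stage.

(b) Otherwise, if $x$ is $j$-deep, end the stage.

If the stage ends, at least two of the six caps contain neither $x$ nor any point of the cap of the obstacle just appended, if there is one. Among them, take as $U_{j+1}$ one that contains the fewest trial points, and append $\ell_{j+1}$. This choice ensures (10). In all cases, $x$ is then evaluated with the current list.

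A point evaluated while the current center is $c_j$ is not $j$-deep. Indeed, either it failed test (b), or it ended stage $j-1$ and lies outside $U_j$. By Claim 6.4(i) and (ii), all points evaluated so far satisfy
$$T(x)\ge\sigma_j(u)\ge\Delta_j/2. \tag{11}$$
In particular, $\ell_{j+1}$ is hidden at them when it is appended. The construction is therefore consistent. A point that ends a stage by test (a) has $T(x)>t$, so it is infeasible.

**Claim 6.5.** If stage $j$ ends by test (b), then $M_j\ge Kj$.

**Proof.** Let $x^*$ end the stage. By Claim 6.4(iv), choose $\chi\in\{\chi_j^+,\chi_j^-\}$ with $\chi(u^*)\ge r_j^2$. Let $k$ be the number of earlier trial points with $\chi>0$. These points lie in $U_j$, so none of them ended a stage. Thus test (a) failed at each of them.

We show by induction that, once $i$ of these points have been evaluated, $\frac13\theta^i\chi$ is hidden at all evaluated points. Points with $\chi\le0$ cause no difficulty, because $T\ge0$. When the next point with $\chi>0$ is proposed, $\frac13\theta^i\chi$ is an obstacle hidden at all earlier points. The failure of test (a) gives $\frac13\theta^i\chi(u)\le t$. Hence
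$$\tfrac13\theta^{i+1}\chi(u)\le\theta t\le T(x),$$
which completes the induction.

Test (a) also fails at $x^*$. Therefore
$$\tfrac13\theta^kr_j^2\le t^*\le\Delta_j=\tfrac135^{-j}r_j^2 .$$
It follows that $4^{-k/K}\le\theta^k\le5^{-j}$, and so $M_j\ge k\ge Kj$. □

Let $c$ be the limit of the centers, or the last center if there are finitely many. Then $\|c-c_j\|<r_j$ for every $j$. So the point $(c,\|c\|^2)$ satisfies $\ell_j\le0$ and lies in $U_j$ for every $j$. In particular, it lies in the cap of no appended obstacle. The last assertion of Claim 6.3 thus applies.

Suppose that $J$ stages have ended after $N$ evaluations. By (11),
$$E_N\ge\Delta_J/8=800000^{-J}/10584>\exp(-14J-10). \tag{12}$$
At least $k=J-b_N$ of these stages ended by test (b). If $k\ge1$, then (10) and Claim 6.5 give $2N\ge Kk(k-1)/2$. In every case,
$$J\le b_N+1+2\sqrt{N/K}.$$
Substituting in (12), with $K=\kappa/50$ and $28\sqrt{50}<200$, we obtain (4). □

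**Proof of Corollary 4.1.** Part (i) is (4) with $b_N$ bounded. For (ii), linear convergence and (4) give $\alpha N\le24+14b_N+200\sqrt{N/\kappa}$ for large $N$. For (iii), both $24$ and $14b_N$ are at most $\frac14\log(1/\epsilon)$. Hence $200\sqrt{N/\kappa}\ge\frac12\log(1/\epsilon)$. □

**Proof of Theorem 5.1.** We keep the notation of the proof of Theorem 4.1. Put
$$J=\lfloor(\log(1/\epsilon)-10)/14\rfloor\ge\log(1/\epsilon)/28 .$$
Choose $c_1,\dots,c_J$ in advance, each uniformly among the children of its predecessor. Use the list $(0,\ell_0,\dots,\ell_J)$, whose functions are all nonpositive at $(c_J,\|c_J\|^2)$.

Let $N_j$ be the index of the first $j$-deep trial point. A $(j+1)$-deep point is $j$-deep, so $N_0\le\dots\le N_J$. By Claims 6.3 and 6.4(ii), a feasible point that is not $J$-deep has gap at least $\Delta_J/8>\epsilon$. It therefore suffices to bound $\mathbb EN_J$ from below. We may assume that it is finite.

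By Claim 6.4(i) and (ii), the evaluation at a point that is not $j$-deep does not depend on $\ell_{j+1},\dots,\ell_J$. So the first $N_j$ trial points are determined by the seed and $c_0,\dots,c_j$. Each of those in $U_j$ lies in $U_{j+1}$ with conditional probability at most $1/6$. Hence (10) holds in expectation.

Fix $j$ with $1\le j\le J$. Form a second problem by appending $\lambda\chi$. Here $\chi$ is $\chi_j^+$ or $\chi_j^-$ with equal probabilities, and $\log(3\lambda)$ is uniform on $(-j\log5,0)$. These choices are independent of each other and of everything else.

Condition on the seed and the centers, and hence on the run for the first problem. With probability at least $1/2$, the sign is such that $\chi\ge r_j^2$ at trial point $N_j$. Then $\lambda\chi>\Delta_j\ge t$ there. So there is a first index $l\le N_j$ with
$$\lambda\chi(u_l)>\max(\theta t_l,0).$$
The function $\lambda\chi$ is hidden at the earlier points, so the run for the second problem has the same $l$th trial point. This point is infeasible for the second problem unless
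$$\theta t_l<\lambda\chi(u_l)\le t_l .$$
At most $M_j$ indices $l\le N_j$ have $\chi(u_l)>0$. For each of them, the last event has probability at most $\log(1/\theta)/(j\log5)\le1/(Kj)$.

The second problem belongs to $\mathcal P(\kappa)$, so the hypothesis gives
$$\frac14\ge\frac12\left(1-\frac{\mathbb EM_j}{Kj}\right).$$
Thus $\mathbb EM_j\ge Kj/2$, and (10) gives $\mathbb EN_J\ge KJ^2/8$. The same bound holds for at least one fixed choice of the centers. □

**Proof of Theorem 5.2.** We use the problems (7) with new parameters:
$$\gamma=\frac1{100d^2},\quad\Gamma=\log(1/\gamma),\quad k_0=\lceil d/2\rceil,\quad r_j=\frac{\gamma^{3j}}4,\quad\omega_j=\frac{\gamma^{2j+2}}2 .$$
The centers will satisfy $c_0=0$ and $\|c_{j+1}-c_j\|\le2r_j$, so that $\|c_j\|\le3/4$. Define
$$U_j=U(c_j,r_j/\gamma^2),\qquad Q_j=r_j^2+\rho_{c_j}^2,\qquad v_j=r_j(\xi-c_j)/Q_j .$$
By (9),
$$\|v_j\|\le1/2\ \text{ on }\Pi,\qquad\|v_j\|\le\gamma^2\ \text{ on }\Pi\setminus U_j,\qquad Q_{j+1}\le9Q_j\ \text{ on }\Pi. \tag{13}$$
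For $0<\lambda\le1$, $|b|\le1/50$, and $\|a\|\le1$, the function
$$\lambda Q_j(b+\langle a,v_j\rangle)=\lambda bQ_j+\lambda r_j\langle a,\xi-c_j\rangle$$
is affine and admissible. In particular, for unit vectors $e_k$ and $1\le k\le k_0$, the functions
$$\ell_{j,k}=\omega_jQ_j\,[\,2\gamma(d+1-k)-\langle e_k,v_j\rangle\,]$$
are admissible. They are at most $\omega_jQ_j$ on $\Pi$.

Stage $j$ begins with the subspace $W=\{0\}$, the counter $k=1$, and any unit vector $e_1$, and we append $\ell_{j,1}$. A proposed point is *critical* if
$$t<2\omega_jQ_j(u)\qquad\text{and}\qquad\operatorname{dist}(v_j(u),W)>\gamma .$$
At a critical point, we replace $W$ by $W+\mathbb Rv_j(u)$, which has dimension $k$. There are then two cases.

(a) If $k<k_0$, choose a unit vector $e_{k+1}$ orthogonal to $W$ and to $e_1,\dots,e_k$. This is possible because $2k<d$. Append $\ell_{j,k+1}$ and increase $k$.

(b) If $k=k_0$, the stage ends. Let $\bar e$ be the normalized sum of $e_1,\dots,e_k$. The three centers $c_j+sr_j\bar e$, $s\in\{1/2,1,2\}$, give disjoint caps of radius $r_{j+1}/\gamma^2=\gamma r_j$ inside $U_j$. Among those that do not contain the proposed point, take as $U_{j+1}$ one with the fewest trial points. Then begin stage $j+1$.

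In all cases, the proposed point is then evaluated with the current list. The choice in (b) ensures (10).

**Claim 6.6.** Every appended function is hidden at all points already evaluated. While the current stage is $j$, all evaluated points satisfy $T\ge\gamma\omega_jQ_j$.

**Proof.** We show by induction that, after each evaluation, every evaluated point satisfies
$$T\ge\omega_jQ_j\qquad\text{or}\qquad\operatorname{dist}(v_j,W)\le\gamma. \tag{14}$$
At these times $e_k$ is orthogonal to $W$. So the second alternative implies
$$T\ge\ell_{j,k}\ge\omega_jQ_j[2\gamma(d-k)+\gamma]\ge\gamma\omega_jQ_j. \tag{15}$$

A noncritical point satisfies (14), because $T\ge t/2$.

In case (a), $\ell_{j,k+1}$ is hidden at points satisfying the first alternative, because it is at most $\omega_jQ_j$. At points satisfying the second, it is at most $\omega_jQ_j[2\gamma(d-k)+\gamma]$, so it is hidden by (15). Enlarging $W$ preserves (14), and the critical point has $v_j\in W$.

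In case (b), all earlier points satisfy $T\ge\gamma\omega_jQ_j\ge\omega_{j+1}Q_{j+1}$, by (13). So $\ell_{j+1,1}$ is hidden at them, and they satisfy the first alternative for stage $j+1$. The critical point lies outside $U_{j+1}$, so it satisfies the second. □

**Claim 6.7.** All functions of the final list are nonpositive at some point $(c,\|c\|^2)$ with $\|c\|\le1$.

**Proof.** If there are infinitely many stages, let $c=\lim c_j$. If stage $j$ is the last, let $c=c_j+r_j\bar e$, where $\bar e$ is the normalized sum of the vectors $e_k$ chosen in that stage. In both cases $\|c\|\le3/4$.

For each stage $j$ we can write $c=c_j+r_j\xi^*$, where $\|\xi^*-s\bar e\|\le3\gamma^3$ for the vector $\bar e$ of that stage and some $s\in[1/2,2]$. At $(c,\|c\|^2)$ we have $v_j=\xi^*/(1+\|\xi^*\|^2)$. Hence
$$\langle e_k,v_j\rangle\ge\frac16\left(\frac1{2\sqrt d}-3\gamma^3\right)\ge\frac1{18\sqrt d}>2\gamma d,$$
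and so $\ell_{j,k}\le0$. □

**Claim 6.8.** If stage $j$ ends, then $M_j\ge Kd\Gamma j/10$.

**Proof.** If an admissible $\ell$ is hidden at the first $l-1$ trial points, then
$$\ell(u_l)\le t_l. \tag{16}$$
Otherwise, appending $\ell$ after $l-1$ evaluations would give a problem of $\mathcal P(\kappa)$ on which the $l$th trial point is infeasible. In particular $t_l\ge0$.

For $0<\lambda\le1$, put $s_l=t_l/(\lambda Q_j(u_l))$. Define the symmetric convex bodies
$$\Lambda_l=\{a\in\mathbb R^d\mid\|a\|\le1,\ |\langle a,v_j(u_i)\rangle|\le\gamma^2+\theta s_i\text{ for all }i\le l\}$$
and the losses
$$R_l(\lambda)=\log(\operatorname{vol}\Lambda_{l-1}/\operatorname{vol}\Lambda_l)\ge0 .$$
If $a\in\Lambda_{l-1}$, both functions $\lambda Q_j(\pm\langle a,v_j\rangle-\gamma^2)$ are hidden at the first $l-1$ points. By (16), $|\langle a,v_j(u_l)\rangle|\le\gamma^2+s_l$. So (F3) gives
$$R_l(\lambda)\le\log\frac{\gamma^2+s_l}{\gamma^2+\theta s_l}\le\frac{2s_l}{K(\gamma^2+s_l)} .$$
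By (13), the loss is zero if $s_l\ge1$ or $u_l\notin U_j$. It is also zero if $t_l=0$. Changing the variable from $\lambda$ to $s_l$ in the remaining terms, we obtain
$$\sum_{l\le N_j}\int_0^1R_l(\lambda)\frac{d\lambda}\lambda\le\frac{2M_j}K\int_0^1\frac{ds}{\gamma^2+s}\le\frac{5\Gamma M_j}K. \tag{17}$$

Now let $\gamma^{2j}\le\lambda\le1$. The $k_0$ critical points of stage $j$ have $s_l\le\gamma^2$, so they impose $|\langle a,v_j(u_l)\rangle|\le2\gamma^2$. Each of their vectors $v_j(u_l)$ is at distance more than $\gamma$ from the span of the preceding ones. Hence the projection of $\Lambda_{N_j}$ on the span of these vectors has volume at most $(4\gamma^2)^{k_0}/\gamma^{k_0}$.

Let $\Omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\Omega_0=1$. An inscribed double cone shows that $\Omega_i\ge2\Omega_{i-1}/i$. Therefore
$$\frac{\operatorname{vol}\Lambda_{N_j}}{\Omega_d}\le(4\gamma)^{k_0}\frac{\Omega_{d-k_0}}{\Omega_d}\le(2d\gamma)^{k_0}\le\gamma^{k_0/2}.$$
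So $\sum_{l\le N_j}R_l(\lambda)\ge d\Gamma/4$ on an interval of logarithmic length $2j\Gamma$. Comparison with (17) proves the claim. □

Suppose that $J$ stages have ended after $N$ evaluations. By (10) and Claim 6.8,
$$N\ge Kd\Gamma J(J-1)/40 .$$
By Claims 6.3, 6.6, and 6.7,
$$E_N\ge\gamma\omega_Jr_J^2/4\ge\gamma^{8J+5}\ge\exp\left(-13\Gamma-8\sqrt{40N\Gamma/(Kd)}\right).$$
Since $K=\kappa/50$, $d\ge n/3$, and $\Gamma=O(\log n)$, the theorem follows. □

## 7. Conclusions

We have asked whether a complete algorithm can combine the feasibility of interior methods with the free start and the speed of exterior methods. Under (A1)–(A3), and when only evaluations of values and subgradients are counted, eventual feasibility is compatible with linear convergence if the constraints have Hölder continuous gradients. For general convex constraints and $n\ge3$, Theorem 4.1 shows that no deterministic method has both properties on all problems. The best rate is then $\exp(-\alpha\sqrt N)$.

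We have not settled the case in which each player has at most two variables, nor that of constraints that are only continuously differentiable. The factor $\log n$ in Remark 5.1 and the extension of Theorem 4.1 to randomized methods also remain open.

## References

1. STRODIOT, J. J., and NGUYEN, V. H., *An Exponential Penalty Method for Nondifferentiable Minimax Problems with General Constraints*, Journal of Optimization Theory and Applications, Vol. 27, pp. 205–219, 1979.
2. FIACCO, A. V., and MCCORMICK, G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, John Wiley, New York, 1968.
3. MURPHY, F., *A Class of Exponential Penalty Functions*, SIAM Journal on Control, Vol. 12, pp. 679–687, 1974.
4. NEMIROVSKI, A., and YUDIN, D., *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.
5. NEMIROVSKI, A., ONN, S., and ROTHBLUM, U. G., *Accuracy Certificates for Computational Problems with Convex Structure*, Mathematics of Operations Research, Vol. 35, pp. 52–78, 2010.
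6. JIANG, H., LEE, Y. T., SONG, Z., and WONG, S. C., *An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and Its Applications*, arXiv:2004.04250, 2020.
7. USMANOVA, I., AS, Y., KAMGARPOUR, M., and KRAUSE, A., *Log Barriers for Safe Black-Box Optimization with Application to Safe Reinforcement Learning*, arXiv:2207.10415, 2022.
8. USMANOVA, I., and LEVY, K. Y., *Safe Primal-Dual Optimization with a Single Smooth Constraint*, arXiv:2505.09349, 2025.
9. HUTCHINSON, S., and ALIZADEH, M., *Constrained Online Convex Optimization with Polyak Feasibility Steps*, arXiv:2502.13112, 2025.
10. YAO, Y., JOLAOSO, L. O., SHEHU, Y., and YAO, J. C., *Primal Methods for Constrained Variational Inequalities: Optimal Rates, Feasibility Trade-offs, and Lower Bounds*, arXiv:2609.32981, 2026.
11. VEINOTT, A. F., *The Supporting Hyperplane Method for Unimodal Programming*, Operations Research, Vol. 15, pp. 147–152, 1967.
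12. GUO, B., JIANG, Y., KAMGARPOUR, M., and FERRARI-TRECATE, G., *Safe Zeroth-Order Convex Optimization Using Quadratic Local Approximations*, Proceedings of the European Control Conference, 2023.
13. NEMIROVSKI, A., *On Parallel Complexity of Nonsmooth Convex Optimization*, Journal of Complexity, Vol. 10, pp. 451–463, 1994.
14. GRÜNBAUM, B., *Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes*, Pacific Journal of Mathematics, Vol. 10, pp. 1257–1261, 1960.
15. SCHNEIDER, R., *Convex Bodies: The Brunn–Minkowski Theory*, Second Edition, Cambridge University Press, Cambridge, 2014.
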